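# The Critical Temperature of Uncertainty-Aware Federated Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reasoning methods such as FERA weight each client's answer by a softmax of its uncertainty about the query, then return the weighted answers to the clients as demonstrations. We ask whether this feedback is stable. For linear in-context learners and Gaussian queries, we find an exact critical temperature that depends on neither the dimension $d$ nor the number $L$ of clients. When uncertainty is posterior variance under a standard normal prior, the critical value is $\tau=2$. At or above it, every federation contracts by a factor of $1/2$ per round in the many-query limit. At every lower temperature, some federation of honest clients with correct labels diverges, although every query-independent weighting of those clients converges. The worst-case feedback gain equals $1$ for $\tau\ge2$. It is asymptotic to $\sqrt{\tau(2-\tau)\log L/\pi}$ for $1\le\tau<2$, and to $\sqrt{\log L/\pi}$ for $\tau\le1$, where it matches adversarial weighting. When uncertainty is predictive entropy with noise variance $\sigma^2$, the loop is stable if $\tau\sigma^2\ge1$, and the constant $1$ is optimal. Both stability guarantees need only $O(d)$ server queries.

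## 1 Introduction

A server that consults clients with private demonstrations has good reason to trust different clients on different questions. FERA (Wang et al., 2026) does this by giving client $i$ a weight proportional to $\exp(-u_i(q)/\tau)$ on query $q$, where $u_i(q)$ is the client's reported uncertainty. The combined answers go back to the clients, who use them to relabel their own data and answer again.

In a single round, these weights merely choose a convex combination of the clients' answers. Over many rounds, they also determine how strongly the server's answers reinforce themselves. The client that is most confident about a query may also be the one that responds most strongly to the server's previous output. Existing guarantees do not measure this effect, which leads to our question:

> **Can honest, query-dependent trust destabilize a federation that is stable under every fixed weighting, and at which temperatures?**

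We answer it as follows.

- We determine the worst-case feedback gain of variance-based trust at every temperature, including its leading constant (Theorem 1). There are two transitions, at $\tau=2$ and at $\tau=1$.
- We find the sharp stability threshold in $\tau\sigma^2$ for entropy-based trust, the regression analogue of FERA's token entropy (Theorem 2).
- We show that both thresholds persist with finitely many queries (Theorem 3).
- We exhibit a federation that recovers the truth at the critical temperature, recovers little of it at higher temperatures, and diverges at lower ones (Proposition 4).

## 2 Related Work

Earlier analyses treat either repeated feedback or query-dependent weights. On the first side, Wang et al. (2025) derive the linear recursion for federated in-context learning with uniform weights. Afonin and Karimireddy (2022) study a kernel scheme that similarly mixes true and distilled labels, and Park et al. (2024) prove nearly minimax rates for iterated distillation with fixed weights. The theorem of Wang et al. (2026) assumes that client questions follow the server's distribution. Its statement allows query-dependent weights, but its induction represents all answers by one linear function, which in general requires query-independent weights. On the second side, Cohen et al. (2020) combine Gaussian process experts in one shot using the variance softmax studied here. Kovalchuk et al. (2025) analyze input-dependent weights for one distillation phase with a fixed teacher, and observe empirically that flattening the softmax helps. We know of no earlier stability threshold for the combination.

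Our main tool is the inequality of Brascamp and Lieb (1976), which Fotakis et al. (2021) also apply to conditioned Gaussians to control a Hessian. The order $\sqrt{\log L}$ is the familiar size of selection bias (Russo and Zou, 2020). Our lower bound uses the condensation mechanism of the random energy model (Derrida, 1981).

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order and $\gamma$ for the $N(0,I_d)$ density. Logarithms are natural, and $\log L/\pi$ means $(\log L)/\pi$.

**Client-side data.** Client $i\in[L]$ holds a matrix $X_i\in\mathbb R^{N_i\times d}$ of questions and a vector $y_i$ of answers. Both are fixed and arbitrary, so clients may cover different domains.

**Server-side data.** The server holds independent queries $q_1,\dots,q_M\sim N(0,I_d)$, with answers $a_{k,m}$ in round $k$. Let $\widehat S=\frac1M\sum_mq_mq_m^\top$.

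**Client models.** We consider two ways of answering a query $q$ from a context $(X,y)$ of $n$ examples.

- A *linear self-attention (LSA) client* answers $q^\top X^\top y/n$. This is the trained model of Zhang et al. (2024) used in FERA's analysis, with whitened inputs and in the limit of long pretraining prompts.
- A *Bayesian client* answers $q^\top(X^\top X+\sigma^2I)^{-1}X^\top y$. This is the posterior mean for the prior $\theta\sim N(0,I)$ and noise variance $\sigma^2$.

## 4 Stability of Uncertainty-Aware Federated Reasoning

### 4.1 Co-Refinement as a Linear System

**Local Refinement.** Each client labels its own questions using the server's current answers as context. The new labels are $X_i\phi_k$, where
$$\phi_k=R\,\frac1M\sum_mq_ma_{k,m}.$$
Here $R=I$ for LSA clients and $R=(\widehat S+\sigma^2I/M)^{-1}$ for Bayesian clients.

**Client Labeling.** Using its $N_i$ original and $N_i$ relabeled examples, client $i$ answers $\frac12q^\top(b_i+A_i\phi_k)$. Direct substitution gives:

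| Client | $A_i$ | $b_i$ |
|---|---|---|
| LSA | $X_i^\top X_i/N_i$ | $X_i^\top y_i/N_i$ |
| Bayesian | $I-(I+2X_i^\top X_i/\sigma^2)^{-1}$ | $2(I-A_i)X_i^\top y_i/\sigma^2$ |

In both models, $y_i=X_i\theta$ implies $b_i=A_i\theta$. We assume $0\preceq A_i\preceq I$ and put $C_i=I-A_i$. The assumption is automatic for Bayesian clients. For LSA clients it is a normalization, which Section 5.2 removes.

**Server Update.** The server averages the answers with weights $w_i(q)$. Writing $A(q)=\sum_iw_i(q)A_i$, we obtain
$$\phi_{k+1}=\tfrac12R\big(\widehat h+\widehat H\phi_k\big),\qquad \widehat H=\frac1M\sum_mq_mq_m^\top A(q_m),\tag{1}$$
where $\widehat h$ is defined like $\widehat H$ with $b_i$ in place of $A_i$. As $M\to\infty$, the matrix $R\widehat H$ converges almost surely to
$$H=\mathbb E\big[qq^\top A(q)\big].$$
We call $\|H\|$ the *feedback gain*. The limiting loop contracts if the gain is below $2$, and it is unstable if $H$ has an eigenvalue above $2$.

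Let $p_i=\mathbb Ew_i(q)$ and $\bar A=\sum_ip_iA_i$. Query-independent weights give $H=\bar A\preceq I$, so they always contract. Query-dependent weights still satisfy $0\preceq A(q)\preceq I$ for each $q$, but this does not bound $H$, because $A(q)$ is correlated with $qq^\top$.

### 4.2 Uncertainty-Aware Weights

We use FERA's rule $w_i(q)\propto\exp(-u_i(q)/\tau)$ with two scores.

**Variance score.** Take $u_i(q)=\nu_i+q^\top C_iq$, with arbitrary constants $\nu_i$ that may encode client noise levels. For a Bayesian client, $q^\top C_iq$ is exactly the posterior variance computed from its context. For an LSA client, the score favors a large mean squared attention score $|X_iq|^2/N_i$.

**Entropy score.** For Bayesian clients, take $u_i(q)=\frac12\log(\sigma^2+q^\top C_iq)$. Up to a common constant, this is the entropy of the predictive distribution.

Neither score depends on the labels, so the weights are the same in every round.

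### 4.3 Theoretical Analysis

Let $G(\tau,L)$ be the supremum of $\|H\|$ under the variance score, over all dimensions and all federations of $L$ clients. All omitted proofs are in Appendix A.

**Theorem 1.** *Under the variance score, $H$ is symmetric and $H\succeq\bar A$. For either client model:*

*(a) If $\tau\ge2$, then*
$$H\preceq\bar A+\frac2\tau(I-\bar A)\preceq I,\qquad\text{and}\qquad G(\tau,L)=1\ \text{ for every }L.$$

*(b) If $\tau<2$, then as $L\to\infty$,*
$$G(\tau,L)=\big(\kappa(\tau)+o(1)\big)\sqrt{\frac{\log L}{\pi}},\qquad 
\kappa(\tau)=\begin{cases}\sqrt{\tau(2-\tau)},&1\le\tau<2,\\ 1,&0<\tau\le1.\end{cases}$$
*Moreover, $G(\tau,L)\le\kappa(\tau)\sqrt{\log L/\pi}+4$ for every $L$.*

The transition at $\tau=2$ is abrupt. At $\tau=2$, the worst-case gain is that of fixed weights. At $\tau=1.99$, it is unbounded in $L$. A server can therefore choose a safe temperature for Bayesian clients knowing nothing about their data.

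In the safe range, query dependence also reduces bias. If $y_i=X_i\theta$ plus centered noise, the limit of $\phi_k$ in the many-query loop has bias $-2(2I-H)^{-1}(I-H)\theta$. Its squared norm, averaged over $\theta\sim N(0,I)$, is $\operatorname{tr}f(H)$ with $f(x)=4(1-x)^2/(2-x)^2$. Since $f$ decreases on $[0,1]$ and $\bar A\preceq H\preceq I$, this is at most the value $\operatorname{tr}f(\bar A)$ for the fixed weights $p_i$.

**Theorem 2.** *Consider Bayesian clients with the entropy score.*

*(a) If $\tau\sigma^2\ge1$, then every federation satisfies $\|H\|\le\sqrt{2+2\log2}<1.85$.*

*(b) For every $\vartheta\in(0,1)$ and every $K$, there are $\tau,\sigma$ with $\tau\sigma^2=\vartheta$ and a federation for which $H$ has an eigenvalue above $K$.*

**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold for recursion (1).*

*(a) In the setting of Theorem 1(a) or 2(a), let $\eta,\delta\in(0,1)$ and $M\ge C_0\eta^{-2}(d+\log(2/\delta))$. Then $\|R\widehat H\|\le\|H\|+\eta$ with probability at least $1-\delta$.*

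*(b) For the variance score at any $\tau<2$, there is a federation with one noiseless demonstration per client whose answers, started from zero, diverge exponentially with probability tending to $1$ as $M\to\infty$. The same holds for the entropy score at any prescribed value $\tau\sigma^2<1$, for a suitable $\sigma$.*

Taking $\eta=0.1$ in (a) gives geometric convergence. The required number of queries has no dependence on $L$ or on the sizes of the client datasets.

## 5 Case Study

### 5.1 A Federation of Specialists

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Fix $\alpha>0$ and $c,s>0$ with $c^2+s^2=1$. There are $2n$ clients, indexed by $j\in[n]$ and $\varepsilon=\pm1$, with $\nu_{j,\varepsilon}=0$ and
$$A_{j,\varepsilon}=\alpha\,(ce_0+\varepsilon se_j)(ce_0+\varepsilon se_j)^\top.\tag{2}$$
Each client holds one question in the direction $ce_0+\varepsilon se_j$, which mixes a shared topic with a specialty. Varying its length gives any $\alpha>0$ for LSA clients and any $\alpha\in(0,1)$ for Bayesian clients. The labels are noiseless, with $\theta=e_0$.

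Reflecting a coordinate $j\ge1$ permutes the clients, so $H$ is diagonal under either score. Let $g_n=H_{00}$. From zero initial answers, the many-query loop is $\phi_{k+1}=\frac{g_n}2(\theta+\phi_k)$.

**Proposition 4.** *Let $\alpha\le1$ and $\mu=2\alpha s^2/\tau$.*

1. *Every query-independent weighting gives $\langle\theta,\phi_\infty\rangle\le c^2$.*
2. *Under the variance score with $\tau\ge2$, $g_n\to\alpha c^2/(1-\mu)$.*
3. *Under the variance score with $\mu>1$, $g_n\ge(2\alpha cs-o(1))\sqrt{\log n/\pi}$.*

Take $\alpha=1$ and $c$ small. Fixed weights recover at most a fraction $c^2$ of the signal, and any fixed $\tau>2$ recovers $O(c^2)$ for large $n$. At $\tau=2$, however, $g_n\to1$, so
$$\phi_\infty=\frac{g_n}{2-g_n}\,\theta\to\theta.$$
For $\tau<2(1-c^2)$, the loop diverges once $n$ is large. Thus the last safe temperature is exactly the one at which this federation recovers the truth.

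### 5.2 Ablation Studies

**Effect of Client Heterogeneity.** Suppose that LSA clients satisfy $\alpha_0I\preceq A_i\preceq(\alpha_0+\Delta)I$, and write $A_i=\alpha_0I+\Delta\widetilde A_i$. The weights are those of the $\widetilde A_i$ at temperature $\tau/\Delta$, and $H=\alpha_0I+\Delta\widetilde H$. The critical temperature is therefore $2\Delta$. At or above it, the spectrum of $H$ stays in $[\alpha_0,\alpha_0+\Delta]$. Below it, the gain is unbounded.

> **Illustrative example.** Two LSA clients in the plane can already diverge. In (2), take $n=1$, $\alpha=1.9$ and $c^2=0.9$. Each client alone, and every fixed mixture, contracts by a factor of at most $0.95$. By formula (6) below, $g_1\to1.9(0.9+0.6/\pi)>2.07$ as $\tau\to0$.

**Effect of the Aggregation Rule.** Arbitrary weights obey the following bound.

**Proposition 5.** *For any measurable weights $w_i(q)\ge0$ summing to one,*
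$$\|H\|\le\min\Big\{\sqrt{\log L/\pi}+2,\ \ \tfrac12\big(1+\sqrt{1+2\log L}\big)\Big\}.$$

By the first bound, honest variances at $\tau\le1$ are asymptotically as harmful in the worst case as adversarial weights. By the second, instability under $A_i\preceq I$ requires at least $55$ clients in the many-query limit. Small federations of Bayesian clients therefore cannot reveal it.

**Effect of Query Tails.** Let $q=\xi z$, where $z\sim N(0,I)$ and $\xi>0$ is independent with $\mathbb E\xi^2=1$. The variance score then has critical temperature $2\operatorname{ess\,sup}\xi^2$.

To see this, condition on $\xi$ to get $H=\mathbb E[\xi^2H_\xi]$, where $H_\xi\succeq0$ is a Gaussian feedback matrix at temperature $\tau/\xi^2$. At or above the stated value, Theorem 1(a) gives $H\preceq I$. Below it, choose $\alpha,s<1$ with $\mathbb P(2\alpha s^2\xi^2>\tau)>0$. Proposition 4(3) and Fatou's lemma give $H_{00}\to\infty$. In particular, no temperature is safe for standardized multivariate Student queries.

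## 6 Conclusion

Query-dependent trust changes the gain of a co-refinement loop. For linear clients, a single temperature separates stability of all federations from divergence of some, even when all labels and uncertainty reports are correct.

These are worst-case results for linear models, and we make no empirical claim about language models. For entropy, the condition $\tau\sigma^2\ge1$ is sharp uniformly over $\sigma$, but we have not determined the threshold for each fixed $\sigma$. Scores that depend on the current answers make the loop nonlinear and also remain open.

## A Proofs for Sections 4 and 5

### A.1 Preliminaries for the Theoretical Analysis

Given $q$, draw a client $J$ with probabilities $w_i(q)$. Then $H=\mathbb E[qq^\top A_J]$. The proofs reverse this sampling and study the law of $q$ given $J$. Throughout, $x$ and $y$ are unit vectors.

**Lemma A.1.** *Let $q$ have density proportional to $e^{-q^\top Pq/2}f(q)$, with $P\succ0$ and $f$ even and log-concave. Then $\mathbb E[qq^\top]\preceq P^{-1}$, and for $v\neq0$ and $r\ge0$,*
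$$\mathbb P(|\langle v,q\rangle|>r)\le2\exp\Big(-\frac{r^2}{2v^\top P^{-1}v}\Big).$$

*Proof.* Theorem 5.1 of Brascamp and Lieb (1976) gives $\operatorname{Cov}(q)\preceq P^{-1}$ for any log-concave $f$, even or not. Applying it to $f(q)e^{\langle v,q\rangle}$ shows that $v\mapsto\log\mathbb Ee^{\langle v,q\rangle}$ has Hessian at most $P^{-1}$. Evenness gives $\mathbb Eq=0$, so this function is at most $v^\top P^{-1}v/2$. Chernoff's bound finishes the proof. ∎

We also use the fact that positive sums and integrals of log-convex functions are log-convex, which follows from Hölder's inequality.

### A.2 Proof of the Upper Bounds in Theorem 1

Put $\beta=2/\tau$ and $\pi_i=e^{-\nu_i/\tau}$. Then
$$w_i(q)=\pi_ie^{\beta q^\top A_iq/2-F(q)},\qquad F(q)=\log\sum_j\pi_je^{\beta q^\top A_jq/2}.$$
The function $F$ is even and convex, with
$$\nabla F=\beta A(q)q,\qquad\nabla^2F=\beta A(q)+\beta^2\operatorname{Cov}(A_Jq\mid q).$$
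These derivatives grow polynomially, so Gaussian integration by parts gives
$$H=\beta^{-1}\mathbb E[q\nabla F^\top]=\bar A+\beta\,\mathbb E\operatorname{Cov}(A_Jq\mid q).\tag{3}$$
Hence $H$ is symmetric and $H\succeq\bar A$.

**Bound for $\tau\ge2$.** The weights are continuous in $\beta$, so by dominated convergence we may assume $\beta<1$. Given $J=i$, the density of $q$ is proportional to
$$e^{-q^\top(I-\beta A_i)q/2}\,e^{-F(q)}.$$
Lemma A.1 yields $\mathbb E[qq^\top\mid J=i]\preceq(I-\beta A_i)^{-1}$. Also $C_i(I-\beta A_i)^{-1}C_i\preceq C_i$, because $1-a\le1-\beta a$ for each eigenvalue $a$ of $A_i$. Since $A_Jq=q-C_Jq$,
$$\mathbb E\operatorname{Cov}(A_Jq\mid q)=\mathbb E\operatorname{Cov}(C_Jq\mid q)\preceq\mathbb E[C_Jqq^\top C_J]\preceq\sum_ip_iC_i=I-\bar A.$$
Substituting into (3) proves the inequality in (a). Taking all $A_i=\alpha I$ with $\alpha\uparrow1$ shows that $G(\tau,L)=1$. The same application of Lemma A.1 gives
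$$\mathbb P(|\langle x,C_Jq\rangle|>r)\le2e^{-r^2/2}\qquad(\tau\ge2).\tag{4}$$

**Bound for $\tau<2$.** Now $\gamma w_i$ need not be log-concave, so we replace $w_i$ by a fractional power. Let $\lambda\in[0,1]$ satisfy $\lambda\beta<1$. Then
$$\gamma w_i^\lambda\ \propto\ e^{-q^\top(I-\lambda\beta A_i)q/2}\,e^{-\lambda F(q)},$$
and its total mass is at most $p_i^\lambda$ by Jensen's inequality. Since $w_i\le w_i^\lambda$, Lemma A.1 gives
$$\mathbb P\big(J=i,\ |\langle v,q\rangle|>r\big)\le2p_i^\lambda\exp\Big(-\frac{r^2}{2v^\top(I-\lambda\beta A_i)^{-1}v}\Big).\tag{5}$$

Set $\tau'=\max(\tau,1)$, $\rho=\tau'/2$ and $\lambda=2-2/\tau'$. These choices satisfy
$$1-\lambda\beta=\frac{(1-\rho)^2}{\rho^2}>0,\qquad2\rho\sqrt{1-\lambda}=\kappa(\tau).$$
The function $a\mapsto(a-\rho)^2/(1-\lambda\beta a)$ is convex on $[0,1]$ and equals $\rho^2$ at both endpoints. So $v_i=(A_i-\rho I)x$ satisfies $v_i^\top(I-\lambda\beta A_i)^{-1}v_i\le\rho^2$.

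Let $Z=\langle v_J,q\rangle$. Summing (5) and using $\sum_ip_i^\lambda\le L^{1-\lambda}$, we get
$$\mathbb P(|Z|>r)\le2L^{1-\lambda}e^{-r^2/(2\rho^2)}.$$
With $r_0=\rho\sqrt{2\log(2L^{1-\lambda})}$, it follows that $\mathbb P(|Z|>r_0+r)\le e^{-r^2/(2\rho^2)}$. Hence $\mathbb E(|Z|-r_0)_+^2\le2\rho^2$, and Cauchy–Schwarz gives
$$y^\top(H-\rho I)x=\mathbb E[\langle y,q\rangle Z]\le\sqrt{2/\pi}\,r_0+\sqrt2\,\rho.$$
Therefore
$$\|H\|\le\kappa(\tau)\sqrt{\log L/\pi}+\rho\big(1+\sqrt2+2\sqrt{(\log2)/\pi}\big)\le\kappa(\tau)\sqrt{\log L/\pi}+4\rho.$$
Since $\rho<1$, this is the upper bound in (b). ∎

### A.3 Proof of Proposition 4 and the Lower Bound in Theorem 1

Write $q=(t,z_1,\dots,z_n)$, $J=(j,\varepsilon)$ and $\chi=2\alpha cs/\tau$. The weight of $(j,\varepsilon)$ is proportional to $\exp(\mu z_j^2/2+\chi\varepsilon tz_j)$. Thus $j$ has weight proportional to $e^{\mu z_j^2/2}\cosh(\chi tz_j)$, and $\mathbb E[\varepsilon\mid q,j]=\tanh(\chi tz_j)$. For every $\alpha>0$, this gives
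$$g_n=\mathbb E\big[t\,\alpha c\,(ct+\varepsilon sz_j)\big]=\alpha c^2+\alpha cs\,\mathbb E\big[|tz_j|\tanh(\chi|tz_j|)\big].\tag{6}$$

**Part 1.** With fixed weights, $\phi_\infty=(2I-\bar A)^{-1}\bar A\theta$. We have $(2I-\bar A)^{-1}\bar A\preceq\bar A$ and $e_0^\top\bar Ae_0=\alpha c^2$.

**Part 2.** Here $\mu<1$. Condition on $t$ and let $X\sim N(ct,s^2)$. By the strong law of large numbers,
$$\langle e_0,A(q)q\rangle\to\alpha c\,\frac{\mathbb E[Xe^{\alpha X^2/\tau}]}{\mathbb E[e^{\alpha X^2/\tau}]}=\frac{\alpha c^2t}{1-\mu}.$$
The left side equals $t-\mathbb E[\langle e_0,C_Jq\rangle\mid q]$, so its fourth moment is bounded in $n$ by (4). Its product with $t$ is therefore uniformly integrable. Taking expectations of that product gives the claim.

**Part 3.** Put $\ell=\sqrt{2\log n}$ and $z_*=\max_j|z_j|$. Fix $\delta\in(0,1)$ and let $D=\{j:|z_j|\le(1-\delta)\ell\}$. The factor $\cosh(\chi tz_j)$ is largest at $|z_j|=z_*$, so
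$$\mathbb P(j\in D\mid q)\le e^{-\mu z_*^2/2}\sum_{j\in D}e^{\mu z_j^2/2}.$$
The sum has expectation
$$\frac n{\sqrt{2\pi}}\int_{|z|\le(1-\delta)\ell}e^{(\mu-1)z^2/2}\,dz\le\ell\,n^{1+(\mu-1)(1-\delta)^2}.$$
The exponent of $n$ is strictly less than $\mu$. Since $z_*/\ell\to1$ in probability, Markov's inequality gives $\mathbb P(j\in D\mid q)\to0$ in probability. By (6),
$$\frac{g_n}\ell\ge\alpha cs(1-\delta)\,\mathbb E\Big[|t|\tanh\big(\chi|t|(1-\delta)\ell\big)\,\mathbb P(j\notin D\mid q)\Big].$$
The expectation tends to $\sqrt{2/\pi}$ by dominated convergence. Letting $\delta\downarrow0$ proves the claim.

**Lower bound in Theorem 1(b).** The quantity $G(\tau,L)$ is nondecreasing in $L$, because a client can be split into two copies that share its $\pi_i$. Apply Part 3 with $n=\lfloor L/2\rfloor$. Then let $\alpha\uparrow1$ and $s^2\downarrow\max(\tau,1)/2$, keeping $\mu>1$. The constant $2\alpha cs$ tends to $\kappa(\tau)$. ∎

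### A.4 Proof of Theorem 2

Assume $\tau\sigma^2\ge1$. Put $p=1/(2\tau)$, $V_i(q)=\sigma^2+q^\top C_iq$ and $W=\sum_jV_j^{-p}$, so that $w_i=V_i^{-p}/W$. Let $\omega_i(q)=1/(\tau V_i(q))\le1$.

The function $-p\log V_i$ has gradient $-\omega_iC_iq$ and Hessian at least $-\omega_iC_i\succeq-I$. Hence $e^{|q|^2/2}W$ is log-convex, and $\gamma/W$ is even and log-concave.

**A random inverse temperature.** We use the classical Gamma mixture
$$V_i^{-p}=\int_0^\infty e^{-\omega q^\top C_iq/2}\,m(d\omega),\qquad m(d\omega)=\frac{\omega^{p-1}e^{-\omega\sigma^2/2}}{2^p\,\Gamma(p)}\,d\omega.$$
Extend $(q,J)$ to a triple $(q,J,\Omega)$ with law $(\gamma/W)(q)\,e^{-\omega q^\top C_iq/2}\,dq\,m(d\omega)$ on $\{J=i\}$. Then $\mathbb E[\Omega\mid q,J]=\omega_J(q)\le1$. Bayesian clients have $C_i\succ0$, so Lemma A.1 applies with $P=\Omega C_J$ and gives
$$\mathbb E\big[\langle x,C_Jq\rangle^2\mid J,\Omega\big]\le x^\top C_Jx/\Omega.\tag{7}$$

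Let $U=\omega_J(q)\langle y,C_Jq\rangle$ and $Y=\langle x,C_Jq\rangle$. The derivative of $w_i$ in direction $y$ is $-w_i(\omega_i\langle y,C_iq\rangle-\mathbb E[U\mid q])$. Gaussian integration by parts therefore gives
$$y^\top Hx=y^\top\bar Ax+\mathbb E\operatorname{Cov}(U,Y\mid q).\tag{8}$$

**Bound on $\mathbb EU^2$.** By conditional Jensen and (7),
$$\mathbb EU^2\le\mathbb E[\Omega^2\langle y,C_Jq\rangle^2]\le\mathbb E[\Omega\,y^\top C_Jy]\le1-y^\top\bar Ay.$$
Applying Cauchy–Schwarz to (8), we obtain
$$|y^\top Hx|\le\sqrt{y^\top\bar Ay}\sqrt{x^\top\bar Ax}+\sqrt{1-y^\top\bar Ay}\sqrt{\mathbb EY^2}\le\sqrt{x^\top\bar Ax+\mathbb EY^2}.\tag{9}$$

**Bound on $\mathbb EY^2$.** Estimate (7) is weak for small $\Omega$, so we treat that range separately. Fix $r\in(0,1)$. Given $q\sim\gamma$, draw $(J',\Omega')$ from the law of $(J,\Omega)$ conditioned on $q$ and on $\Omega\le r$. Put $Y'=\langle x,C_{J'}q\rangle$. For every $\psi\ge0$,
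$$\mathbb E[\psi(Y)\mathbf 1_{\Omega\le r}]\le\mathbb E\psi(Y').\tag{10}$$

Given $(J',\Omega')=(i,\omega)$, the density of $q$ is proportional to $\gamma\,e^{-\omega q^\top C_iq/2}/W_r$, where
$$W_r(q)=\sum_j\int_0^re^{-\omega q^\top C_jq/2}\,m(d\omega).$$
The function $e^{r|q|^2/2}W_r$ is log-convex, because $\omega C_j\preceq rI$ throughout the integral. So Lemma A.1 applies with $P=(1-r)I$, and $\mathbb EY'^2\le1/(1-r)$. Together with (7) and (10), this yields
$$\mathbb EY^2\le\frac1{1-r}+\mathbb E\Big[x^\top C_Jx\,\frac{\mathbf 1_{\Omega>r}}\Omega\Big].$$

Now average over $r$ uniform on $(0,\frac12)$. The indicator averages to at most $2\Omega$, so
$$\mathbb EY^2\le2\log2+2(1-x^\top\bar Ax).$$
Substituting into (9) proves (a).

For later use, take $r=\frac12$ and apply the tail bound of Lemma A.1 in both ranges of $\Omega$. In each range $v^\top P^{-1}v\le2$ for $v=C_ix$, so
$$\mathbb P(|Y|>u)\le4e^{-u^2/4}.\tag{11}$$

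**Sharpness.** By Proposition 4(3), we can fix a federation (2) with $\alpha<1$ and $g_n>K$ under the variance score at temperature $2\vartheta<2$. Rescaling its demonstrations realizes the same matrices $A_i$ for every $\sigma$. With $\tau=\vartheta/\sigma^2$, the entropy weights are proportional to
$$\big(1+q^\top C_iq/\sigma^2\big)^{-\sigma^2/(2\vartheta)}\ \longrightarrow\ e^{-q^\top C_iq/(2\vartheta)}\qquad(\sigma\to\infty).$$
By dominated convergence, the eigenvalue $H_{00}$ exceeds $K$ for large $\sigma$. This proves (b). ∎

### A.5 Proof of Theorem 3

**Part (a).** We have $\langle x,A(q)q\rangle=\langle x,q\rangle-\mathbb E[\langle x,C_Jq\rangle\mid q]$. By (4) or (11) and Jensen's inequality, its sub-Gaussian norm is bounded by an absolute constant. Its product with $\langle y,q\rangle$ thus has bounded sub-exponential norm (Vershynin, 2018, Lemma 2.7.7). Bernstein's inequality (ibid., Corollary 2.8.3) gives an absolute $c_0>0$ such that, for $\epsilon\le1$,
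$$\mathbb P\big(|y^\top(\widehat H-H)x|>\epsilon/2\big)\le2e^{-c_0M\epsilon^2}.$$
The same bound holds for $\widehat S-I$.

The unit sphere has a $\frac14$-net of at most $9^d$ points, and the norm of a matrix is at most twice the maximum of its bilinear form over pairs of net points. Take $\epsilon=\eta/8$. A union bound gives $\|\widehat H-H\|\le\epsilon$ and $\|\widehat S-I\|\le\epsilon$ with probability at least $1-\delta$. On this event, since $\|H\|<2$,
$$\|R\widehat H\|\le\frac{\|H\|+\epsilon}{1-\epsilon}\le\|H\|+\eta.$$

**Part (b).** Use a federation (2) with $g_n>2$, as constructed in A.3 or A.4, and put $B=R\widehat H/2$. Noiseless labels and $\phi_1=0$ give
$$\phi_{k+1}=(B+B^2+\dots+B^k)\theta.$$
Choose a small closed disc around $g_n/2$ that avoids the closed unit disc and all other eigenvalues of $H/2$. Let $\Pi$ be the spectral projector of $B$ for this disc. Since $B\to H/2$ almost surely and $H\theta=g_n\theta$, we have $\Pi\theta\to\theta$. Hence $\Pi\theta\ne0$ with probability tending to one.

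On the range of $\Pi$, all eigenvalues of $B$ have modulus above one. There,
$$\Pi\phi_{k+1}=B(B-I)^{-1}(B^k-I)\Pi\theta,$$
which grows exponentially in $k$. As $\phi_k$ is a fixed linear function of the server's answers, the answers diverge too. ∎

### A.6 Proof of Proposition 5

For $\lambda=0$, inequality (5) uses only $w_i\le1$. The argument of A.2 with $\rho=\frac12$ therefore proves the first bound for arbitrary weights.

For the second bound, let $t=\langle y,q\rangle$, $v_i=(2A_i-I)x$ and $\delta_i=\langle v_i,y\rangle$. Since $|v_i|\le1$, for every $\zeta>0$,
$$\mathbb E\big[e^{\zeta t\langle v_i,q\rangle}\mid t\big]\le e^{t^2(\zeta\delta_i+\zeta^2(1-\delta_i^2)/2)}=e^{t^2(1+\zeta^2-(1-\zeta\delta_i)^2)/2}\le e^{t^2(1+\zeta^2)/2}.$$
Bounding the maximum by a sum and applying Jensen's inequality conditionally on $t$ gives
$$\zeta\,\mathbb E\max_i\,t\langle v_i,q\rangle\le\log L+\frac{1+\zeta^2}2.$$
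With $\zeta=\sqrt{1+2\log L}$, we conclude that
$$y^\top(2H-I)x=\mathbb E[t\langle v_J,q\rangle]\le\sqrt{1+2\log L}.\qquad∎$$
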